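# Shuffle-Once Minimizes the Stationary Error of Stochastic Gradient Algorithms over All Data-Independent Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant stepsize, stochastic gradient algorithms keep fluctuating around a minimizer, by an amount that depends on the order in which the data are read. We determine the smallest possible amount. Consider SGD, SGD with momentum or Nesterov's method at a nondegenerate local minimizer of a smooth finite sum. As the effective stepsize tends to zero, every order chosen without looking at the data has time-averaged mean squared error at least $(1-o(1))V_{\rm SO}$, where $V_{\rm SO}$ is an explicit spectral sum. Shuffle-once attains this bound, constant included, as the number of functions grows. The result concerns the true nonlinear iteration, and the lower bound needs no convexity. The momentum may take any value up to critical damping, and the statement is false beyond that point. Random reshuffling loses a factor of two at small stepsizes, and an unbounded factor under heavy momentum.

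## 1 Introduction

Let $x^\star$ be a local minimizer of a finite sum $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with $n\ge2$. We study the iteration

$$x_{k+1}=x_k+\alpha(x_k-x_{k-1})-\gamma\nabla f_{i_k}\big(x_k+\nu(x_k-x_{k-1})\big),\qquad x_{-1}=x_0,\tag{1}$$

where $\gamma>0$, $\alpha\in[0,1)$ and $x_0$ is deterministic. The choice $\nu=0$ gives SGD with momentum (SGDM), and $\nu=\alpha$ gives the stochastic Nesterov method (SNAG). Both reduce to SGD when $\alpha=0$.

The usual ways to choose $(i_k)$ are sampling with replacement, *random reshuffling* (RR), which draws a new permutation in each epoch, and *shuffle-once* (SO), which repeats one random permutation. Domingo-Enrich (2022) computed the stationary variance of these three schemes from the power spectral density of the gradient noise. He used the *zero-th order noise model*, in which $\nabla f_i(x)$ is replaced by $\nabla f_i(x^\star)+\nabla^2f(x^\star)(x-x^\star)$, and found that SO has the smallest variance of the three. This raises two questions. Does some other order do better still? And does the answer hold for the true iteration (1)?

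We call an order *data-independent* if $i_k=\pi(a_k)$, where $(a_k)_{k\ge0}$ is an arbitrary random sequence of *labels* in $\{1,\dots,n\}$ and $\pi$ is an independent uniform permutation. This covers every rule that does not inspect the functions, run on data stored in random order. The rule need not be stationary, use epochs, or visit the labels equally often. We call it *epoch-based* if each block $(a_{mn},\dots,a_{mn+n-1})$ is a permutation. Our criterion is

$$\mathrm{MSE}_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|x_k-x^\star\|^2 .$$

**Our approach.** In the zero-th order model, the variance is an interaction energy between the times at which each label is visited. We bound it from below using a test function that vanishes at those times, glued together from one periodic solution per gap. The bound is tight when all gaps equal $n$. This test function can be chosen uniformly small, even for very irregular orders, which allows us to apply it to the true iterates.

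**Contributions.** Write $\beta=1-\alpha$, and let $\eta=\gamma/\beta$ be the effective stepsize.

- In the zero-th order model, SO is exactly optimal for all $n$ if and only if the poles of the algorithm lie in $[0,1)$ (Section 3).
- For the true iteration, every data-independent order has error at least $(1-C\eta^{1/4})V_{\rm SO}$, and SO has error at most $(1+Cn^{-1/2}+C\eta^{1/2})V_{\rm SO}$. This is our main result (Section 4). The constant $C$ does not depend on $n$, $\gamma$ or $\alpha$. Without convexity, the upper bound holds on an event of high probability.
- The optimal error is of order $\min(\eta,\eta^2n,\gamma^2n^3)$, and that of RR is of order $\min(\eta,\eta^2n,\eta\gamma n^2)$ (Section 5).

As in Domingo-Enrich (2022), the criterion counts all iterates and ignores the transient. It does not rank end-of-epoch or averaged iterates, for which RR can beat SO (Safran and Shamir, 2020). We also do not claim that SO attains the bound for small fixed $n$.

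**Further related work.** Most analyses of shuffling give worst-case rates up to constant factors (Mishchenko et al., 2020; Liu, 2026). The lower bounds for arbitrary permutations of Rajput et al. (2022) and Cha et al. (2023) hold on constructed instances. Ours holds on every instance with the sharp constant, but excludes gradient-aware orders such as GraB (Lu et al., 2022).

Among sharper comparisons, Hu et al. (2022) rank input sequences by their asymptotic covariance, which vanishes for all epoch-based orders. Kühn and Rosenow (2023) compute the RR variance under frozen noise. De Sa et al. (2026) show that SO beats two specific schemes on noiseless Gaussian least squares. For $\beta\asymp\sqrt\gamma$, Shaw and Whalley (2025) obtain errors $O(\gamma^{3/2})$ for RR and $O(\gamma^2)$ for a symmetrized scheme. Our result shows that, up to critical damping, no data-independent order improves on $\gamma^2$.

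Theorem 1 is a discrete-time relative of classical results. Equidistant quadrature nodes are optimal for differential operators with real spectrum (Chahkiev, 1985), but not for all operators (Oskolkov, 1979), and $\mathbb Z$ is universally optimal for energy minimization (Cohn and Kumar, 2007). Our gluing step resembles reflection positivity arguments (Giuliani et al., 2006). The nonlinear analysis borrows summation by parts from averaging theory, and random transpositions from Stein's method (Bolthausen, 1984).

## 2 Preliminaries

**Notation and assumptions.** Let
$$y_i=\nabla f_i(x^\star),\quad A=\nabla^2f(x^\star),\quad B_i=\nabla^2f_i(x^\star)-A,\quad \Sigma=\tfrac1n\textstyle\sum_iy_iy_i^\top .$$
Both the $y_i$ and the $B_i$ sum to zero. Let $(\lambda_i,u_i)_{i=1}^d$ be orthonormal eigenpairs of $A$, and put $\sigma_i^2=u_i^\top\Sigma u_i$. We assume that:

- each $f_i$ has $L$-Lipschitz gradient and Hessian;
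- the smallest eigenvalue of $A$ is $\mu>0$;
- $\|y_i\|\le G$, $\|B_i\|_F\le G$ and $\operatorname{Tr}\Sigma\ge\sigma_0^2>0$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\mu,L,G,\sigma_0)$.

We write $\langle X\rangle=\frac1T\sum_{k=0}^{T-1}\mathbb EX_k$. In statements about such averages, $o(1)$ and $O(\cdot)$ refer to $T\to\infty$ with the other parameters fixed. We write $|X|_p$ for the $L^p$ norm of $\|X\|$ over $\pi$, with the labels held fixed.

**The algorithms as linear time invariant systems.** Let $(SX)_k=X_{k-1}$ and $N=1+\nu(1-S)$. For a curvature $\lambda\ge0$, define
$$D_\lambda=\gamma^{-1}S^{-1}(1-S)(1-\alpha S)+\lambda N=\gamma^{-1}S^{-1}(1-r_1S)(1-r_2S).$$
When the *poles* $r_1,r_2$ lie in the open unit disc, $D_\lambda$ has a causal inverse $H_\lambda$. Its transfer function is $H_\lambda(z)=\gamma z/((z-r_1)(z-r_2))$. Its impulse response is $h_\lambda(j)=\gamma\sum_{l=0}^{j-1}r_1^{j-1-l}r_2^l$ for $j\ge1$, and sums to $1/\lambda$. The matrix versions $D_A,H_A,h_A$ act in this way on each eigenspace of $A$.

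We call the algorithm *non-oscillatory at $\lambda$* if
$$\gamma\lambda\le(1-\sqrt\alpha)^2\quad\text{(SGDM)},\qquad \gamma\lambda\le\Big(\frac{1-\alpha}{1+\alpha}\Big)^2\quad\text{(SNAG)}.$$
Then $0\le r_2\le r_1<1$, and equality in the display is critical damping. For SGD the condition reads $\gamma\lambda\le1$. Our standing hypothesis, except in Theorem 1, is

$$\eta\le1,\text{ and the algorithm is non-oscillatory at }\lambda_{\max}(A).\tag{D}$$

The symbol $\mathcal K$ denotes convolution with a deterministic nonnegative kernel on $\{0,1,\dots\}$ of total mass at most $C$. The kernel may change from line to line. Sequences to which we apply $H$ or $\mathcal K$ are set to zero at negative times, unless they are explicitly periodic. Finally, put

$$v_\lambda(\ell)=\frac1\ell\sum_{j=1}^{\ell-1}|H_\lambda(e^{2\pi \mathrm ij/\ell})|^2,\qquad g(\ell)=\min(1,\eta\ell,\gamma\ell^2),\qquad v=v_\mu(n).$$

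**Lemma 1.** *Assume (D), and let the algorithm be non-oscillatory at $\lambda\in[\mu,L]$. Then:*

1. *$1-r_1\asymp\eta\lesssim\beta\asymp1-r_2$. Also $0\le h_\lambda(j)\le h_\mu(j)\lesssim\eta e^{-c\eta j}$ and $Nh_\lambda\ge0$.*
2. *The kernels of $H_A$ and $\eta^{-1}(1-S)H_A$ are dominated in norm by $\mathcal KS$, and that of $D_0H_A$ by $\mathcal K$.*
3. *If $s=(1-S)X$ with $|X|\le1$, then $|H_\lambda s|\lesssim\eta$ and $|(1-S)H_\lambda s|\le4\gamma$.*
4. *For $|x|\le\pi$ and $\ell\ge2$,*
$$|H_\lambda(e^{\mathrm ix})|^2\asymp\frac{\gamma^2}{(\eta^2+x^2)(\beta^2+x^2)},\qquad v_\lambda(\ell)\asymp\min(\eta,\eta^2\ell,\gamma^2\ell^3).$$

**Linear statistics of a permutation.** We will use the following standard bound.

**Lemma 2.** *Let $X=\sum_a\Gamma_ay_{\pi(a)}$, where the $\Gamma_a$ are fixed linear maps with $\|\Gamma_a\|\le\tau_a$. Then $\Pr(\|X\|\ge t)\le2e^{-ct^2/\|\tau\|^2}$ and $|X|_4\lesssim\|\tau\|$. The same holds with $B_i$ in place of $y_i$, in Frobenius norm.*

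## 3 Variance lower bound under the zero-th order noise model

**The variance of an arbitrary order.** For $k\ge0$ let $1_a(k)=\mathbf 1\{a_k=a\}$, $s_a=1_a-1/n$ and $Z^\lambda_a=H_\lambda s_a$. We regard $Z^\lambda(k)$ as a vector in $\mathbb R^n$, whose entries sum to zero. Started at $x^\star$, the zero-th order model has error
$$z^\circ=-H_A(y_{i_k})=-\sum_a(H_As_a)\,y_{\pi(a)} .$$
For $a\ne b$ we have $\mathbb E\,y_{\pi(a)}y_{\pi(b)}^\top=-\Sigma/(n-1)$. Hence the mean squared error of the model is

$$V_T:=\langle\|z^\circ\|^2\rangle=\frac n{n-1}\sum_{i=1}^d\sigma_i^2\,\langle\|Z^{\lambda_i}\|^2\rangle .\tag{2}$$

For SO, this converges to the expression found by Domingo-Enrich (2022):

$$V_{\rm SO}=\frac n{n-1}\sum_{i=1}^d\sigma_i^2\,v_{\lambda_i}(n).\tag{3}$$

**Theorem 1.**

**(a)** *If $r_1,r_2\in[0,1)$, then for every $n$ and every sequence of labels,*
$$\sum_{k<T}\|Z^\lambda(k)\|^2\ge Tv_\lambda(n)-O(1),$$
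*uniformly in the sequence. If this pole condition holds at each $\lambda_i$, then $V_T\ge V_{\rm SO}-O(1/T)$ for every data-independent order.*

**(b)** *Let $d=1$, and suppose that the poles lie in the open unit disc but not both in $[0,1)$. Then for infinitely many $n$, some epoch-based order has $\lim_TV_T<V_{\rm SO}$.*

**(c)** *Let $d=1$ and $q>1/4$. There are $t,\varepsilon>0$ such that, with $\beta=t/n$ and $\gamma\lambda=q\beta^2$, some epoch-based order has $\lim_TV_T\le(1-\varepsilon)V_{\rm SO}$ for all large $n$.*

Critical damping is $\gamma\lambda\sim\beta^2/4$ as $\beta\to0$, so (c) applies immediately beyond it. We prove (a) now, and (b) and (c) in Appendix B.

**One gap.** Fix $\lambda$. Let $Y_\ell(j)=\sum_{m\in\mathbb Z}h_\lambda(j+m\ell)$ be the response to a label visited every $\ell$ steps. By Parseval's identity,
$$\mathcal E(\ell):=\sum_{j=1}^\ell Y_\ell(j)^2=\frac1{\lambda^2\ell}+v_\lambda(\ell).$$
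Define $J(0)=0$ and $J(\ell)=\lambda^2\ell-1/\mathcal E(\ell)$. With $*$ denoting the adjoint, set
$$\theta_\ell(k)=1-\frac{(H_\lambda^*Y_\ell)(k)}{\mathcal E(\ell)}=1-\frac{\sum_{j=1}^\ell Y_\ell(j)Y_\ell(j+k)}{\mathcal E(\ell)},\qquad \chi_\ell=D_\lambda^*\theta_\ell=\lambda-\frac{Y_\ell}{\mathcal E(\ell)} .$$
The function $\theta_\ell$ is even, $\ell$-periodic and zero on $\ell\mathbb Z$. Since $Y_\ell$ sums to $1/\lambda$ over a period,

$$\sum_{j=1}^\ell\chi_\ell(j)^2=\lambda^2\sum_{j=1}^\ell\theta_\ell(j)=J(\ell).\tag{4}$$

**Lemma 3.** *If $r_1,r_2\in[0,1)$, then $J$ is convex on $\{0,1,2,\dots\}$.*

**Gluing the gaps.** For each label $a$, choose a set of *knots* in $[0,T-1]$ that contains $0$, $T-1$ and every visit to $a$ in this interval. Between consecutive knots $t$ and $t+\ell$, put $\theta^a(k)=\theta_\ell(k-t)$. Put $\theta^a=0$ outside $[0,T-1]$, and let
$$\chi^a(k)=(D^*_\lambda\theta^a)(k)=\gamma^{-1}\big[\theta^a(k-1)-(r_1+r_2)\theta^a(k)+r_1r_2\theta^a(k+1)\big].$$
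This function is supported in $[0,T-1]$, and equals $\chi_\ell(k-t)$ inside a gap. At a knot with gaps $\ell$ on its left and $\ell'$ on its right, the evenness of $\theta_\ell$ and $\theta_{\ell'}$ gives

$$\chi^a=\frac{\chi_\ell(0)+r_1r_2\,\chi_{\ell'}(0)}{1+r_1r_2}.\tag{5}$$

At the two end knots the missing gap counts as having length 1, since $\theta_1=\chi_1=0$.

Let $\mathcal J$ be the sum of $J(\ell)$ over all gaps of all labels. Then
$$\sum_{a,k}(\chi^a)^2\le\mathcal J,\qquad \sum_{a,k}\chi^a=\frac{\mathcal J}\lambda,\qquad \sum_{a,k}\chi^aZ^\lambda_a=\sum_{a,k}\theta^as_a=-\frac{\mathcal J}{\lambda^2n}.$$
The first relation follows from (4) and Jensen's inequality in (5). The second uses $\sum_kD_\lambda^*\theta^a=\lambda\sum_k\theta^a$. The third holds because $\theta^a$ vanishes whenever $a$ is visited.

Set $p_a^\lambda=-\mathcal E(n)\big(\chi^a-J(n)/(\lambda n)\big)$. Expanding the square and using $\sum_aZ_a^\lambda=0$, we obtain

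$$\sum_{k<T}\big(2p^\lambda\cdot Z^\lambda-\|p^\lambda\|^2\big)\ge Tv_\lambda(n)+\mathcal E(n)^2\big(\mathcal J-TJ(n)\big).\tag{6}$$

Now use only the required knots, and let $J'=J(n+1)-J(n)$. Lemma 3 gives

$$J(\ell)\ge J'\ell-(nJ'-J(n)),\qquad nJ'-J(n)\ge0.\tag{7}$$

There are at most $T+n$ gaps, and their total length is $n(T-1)$. Summing (7) yields $\mathcal J\ge TJ(n)-O(1)$. Since $\|Z^\lambda\|^2\ge2p^\lambda\cdot Z^\lambda-\|p^\lambda\|^2$, part (a) follows. ∎

For the true iteration we also need $p^\lambda$ to be small at each time.

**Lemma 4.** *Assume (D). For every sequence of labels, the knots can be chosen so that the following hold for all $\lambda\in[\mu,\lambda_{\max}(A)]$.*

1. *The left side of (6) is at least $Tv_\lambda(n)-O(1)$, and $|\chi^a|\lesssim1$.*
2. *There are numbers $b_\lambda$, and $\tau_a(k)$ independent of $\lambda$, with $|p_a^\lambda(k)-b_\lambda|\le\tau_a(k)$. Moreover $\|\tau(k)\|^2\lesssim v$ for all but $O(1)$ values of $k$.*
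3. *If $\eta n\le c$, then $\mathcal E(n)|\theta^a|\lesssim g(n)^2/n$.*

**Remark 1.** Take $f_i(x)=\frac\lambda2\|x\|^2+y_i\cdot x$ on $\mathbb R^n$, where $y_i$ is the $i$-th basis vector minus $\frac1n(1,\dots,1)$. Start from $x_0=0$ and set $a_k=i_k$. Then $x_k=-Z^\lambda(k)$ exactly. Since (a) holds for every sequence, not even a gradient-aware order beats SO on this problem.

## 4 Variance lower bound under the full noise

We now return to the true iteration (1).

**Theorem 2 (optimality of shuffle-once).** *Assume (D).*

**(i)** *For every $n\ge2$, every $x_0$ and every data-independent order,*
$$\liminf_{T\to\infty}\mathrm{MSE}_T\ge(1-C\eta^{1/4})\,V_{\rm SO}.$$

**(ii)** *Under SO with $\|x_0-x^\star\|\le c$, there is an event $\mathcal G$ of probability at least $1-Cne^{-c/\eta}$ such that*
$$\limsup_{T\to\infty}\big\langle\|x-x^\star\|^2\mathbf 1_{\mathcal G}\big\rangle\le\big(1+Cn^{-1/2}+C\eta^{1/2}\big)V_{\rm SO}.$$

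When the components are strongly convex, the event is unnecessary. In fact the zero-th order model then gives the leading term for every epoch-based order.

**Theorem 3.** *Assume (D). Suppose that each $f_i$ is $\mu_0$-strongly convex and that the algorithm is non-oscillatory at $L$. Let $C$ depend on $\mu_0$ as well. Then for every $x_0$ and every epoch-based order,*
$$|\mathrm{MSE}_T-V_T|\le C(n^{-1/2}+\eta^{1/2})V_T+o(1).$$
*Consequently, every data-independent order $\mathcal O$ satisfies*
$$\liminf_T\mathrm{MSE}_T(\mathcal O)\ge\big(1-Cn^{-1/2}-C\eta^{1/4}\big)\limsup_T\mathrm{MSE}_T({\rm SO}).$$

The proofs are in Appendix C. The obstacle is the multiplicative noise $B_{i_k}(x_k-x^\star)$, which the model discards. A norm bound on its effect is as large as $x_k-x^\star$ itself, and a general order offers no martingale structure. We show that, up to a quadratic remainder, this effect is a bilinear statistic of $\pi$. That statistic is of lower order whenever the order is competitive with SO.

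## 5 Variance comparison for Shuffle-Once and Random Reshuffle

For RR, Domingo-Enrich (2022, Section 5) shows that the variance in the model is
$$V_{\rm RR}=\sum_{i=1}^d\frac{\sigma_i^2}{2\pi}\int_{-\pi}^{\pi}|H_{\lambda_i}(e^{\mathrm ix})|^2\psi_n(x)\,dx,\qquad \psi_n(x)=\frac n{n-1}\Big(1-\frac{\sin^2(nx/2)}{n^2\sin^2(x/2)}\Big).$$
Theorem 3 transfers this formula to the true iteration.

**Proposition 1.** *Under (D),*
$$V_{\rm SO}\asymp\min(\eta,\eta^2n,\gamma^2n^3),\qquad V_{\rm RR}\asymp\min(\eta,\eta^2n,\eta\gamma n^2).$$
*If $\eta n\to0$ and $\beta n\to\infty$, then $V_{\rm SO}\sim\frac1{12}\eta^2n\operatorname{Tr}\Sigma$ and $V_{\rm RR}\sim\frac16\eta^2n\operatorname{Tr}\Sigma$.*

Thus RR loses a factor of order $\max(1,1/(\beta n))$. For example, take $\eta=1/(nK)$, so that the relaxation time is of order $K$ epochs. Without momentum, the optimal stationary error is of order $1/(nK^2)$. At critical damping it is of order $1/(nK^4)$, while RR stays at $1/(nK^3)$.

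These expressions sharpen Propositions 2 and 3 of Domingo-Enrich (2022), whose proofs bound the variances from above. For SGD in Table 1 of that paper, the constants $1/12$ and $1/6$ predict $2.1\times10^{-7}$ and $4.3\times10^{-7}$. The errors measured there under the full noise are $2.12\times10^{-7}$ and $4.16\times10^{-7}$.

## Appendix A: Proofs of Section 2

***Proof of Lemma 1.***

(1) We have $\gamma\lambda\le\beta^2$, so $\eta\lesssim\beta$. The poles satisfy
$$(1-r_1)(1-r_2)=\gamma\lambda,\qquad(1-r_1)+(1-r_2)=\beta+(1+\nu)\gamma\lambda .$$
Hence $\beta/2\le1-r_2\le3\beta$ and $1-r_1\asymp\eta$. From $r_1^{j-1-l}r_2^l\le r_1^{(j-1)/2}r_2^{l/2}$ we get

$$0\le h_\lambda(j)\le\frac{2\gamma}{1-r_2}\,r_1^{(j-1)/2}\lesssim\eta e^{-c\eta j}.\tag{8}$$

For SGDM, $N=1$. For SNAG, $r_1\ge(1+\alpha)(1-\gamma\lambda)/2\ge2\alpha/(1+\alpha)$. Therefore
$$\frac N{1-r_1S}=1+\alpha+\frac{((1+\alpha)r_1-\alpha)S}{1-r_1S}$$
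has a nonnegative kernel, and $Nh_\lambda\ge0$. The inequality $h_\lambda\le h_\mu$ now follows from

$$H_\mu-H_\lambda=(\lambda-\mu)NH_\lambda H_\mu .\tag{9}$$

(2) Use (8) and the identities
$$(1-S)H_\lambda=\frac{\gamma S}{1-r_2S}-(1-r_1)SH_\lambda,\qquad D_0H_A=1-ANH_A.$$

(3) The first bound follows from the first of these identities. The second holds because the kernel of $(1-S)/(1-rS)$ has $\ell^1$ norm 2 for $r\in[0,1)$.

(4) The first estimate follows from $|1-re^{\mathrm ix}|^2\asymp(1-r)^2+x^2$. It gives
$$v_\lambda(\ell)\asymp\frac1\ell\sum_{1\le j\le\ell/2}\frac{\gamma^2}{(\eta^2+j^2/\ell^2)(\beta^2+j^2/\ell^2)}.$$
If $\eta\ell\le1$, the sum is comparable to its first term, so $v_\lambda(\ell)\asymp\min(\eta^2\ell,\gamma^2\ell^3)$. If $\eta\ell\ge1$, every term is $\lesssim\min(1,\eta^2\ell^2/j^2)$, and those with $j\le\max(1,\eta\ell/2)$ are $\asymp1$. So $v_\lambda(\ell)\asymp\eta$. ∎

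***Proof of Lemma 2.*** Reveal the values $\pi(a)$ in order of decreasing $\tau_a$. Two possible values of $\pi(a)$ are coupled by a transposition with an unrevealed label $b$. This changes $X$ by at most $2G(\tau_a+\tau_b)\le4G\tau_a$. So the Doob martingale of $X$ starts at zero and has increments bounded by $4G\tau_a$.

By Pinelis (1994, Theorem 3.5), a Hilbert-space martingale starting at zero with increments bounded by $c_a$ satisfies $\Pr(\|X\|\ge t)\le2\exp(-t^2/(2\sum c_a^2))$. Integrating this tail gives the moment bound. ∎

## Appendix B: Proofs of Section 3

Let $R_h(k)=\sum_jh_\lambda(j)h_\lambda(j+k)$, so that $\mathcal E(\ell)=\sum_{m\in\mathbb Z}R_h(m\ell)$.

***Proof of Lemma 3.*** By continuity in the poles, we may assume $r_i=e^{-\kappa_i}$ with $0<\kappa_1<\kappa_2<\infty$. Up to a positive factor,
$$|H_\lambda(e^{\mathrm ix})|^2=\frac1{\cosh\kappa_1-\cos x}-\frac1{\cosh\kappa_2-\cos x}.$$
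The Fourier coefficients of $1/(\cosh\kappa-\cos x)$ are $e^{-\kappa|k|}/\sinh\kappa$. Put $C_i=\coth(\kappa_i\ell/2)$. Up to the same factor,
$$\mathcal E(\ell)=\frac{C_1}{\sinh\kappa_1}-\frac{C_2}{\sinh\kappa_2}=\frac{\kappa_1}{\sinh\kappa_1}\,\mathcal E_0+\Big(\frac{\kappa_1}{\sinh\kappa_1}-\frac{\kappa_2}{\sinh\kappa_2}\Big)\frac{C_2}{\kappa_2},\qquad \mathcal E_0=\frac{C_1}{\kappa_1}-\frac{C_2}{\kappa_2}.$$
Both coefficients are positive. Regard $\ell>0$ as a real variable. Since $1/\mathcal E\to0$ as $\ell\to0$, it suffices to show that $1/\mathcal E$ is concave.

The function $1/C_2$ is concave. The map $(x,y)\mapsto(1/x+1/y)^{-1}$ is concave and increasing on the positive quadrant. So we only need $1/\mathcal E_0$ to be concave.

Put $\kappa=\kappa_1/\kappa_2$ and $\rho=C_2/C_1$. From $\mathcal E_0'=-(C_1^2-C_2^2)/2$ we get
$$(1/\mathcal E_0)'=\frac{\kappa_1^2}2\,\frac{1-\rho^2}{(1-\kappa\rho)^2}.$$
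Since $(\log\rho)'=\kappa_1/\sinh(\kappa_1\ell)-\kappa_2/\sinh(\kappa_2\ell)>0$, the ratio $\rho$ increases from $\kappa$ to 1. The derivative of the last fraction in $\rho$ is $2(\kappa-\rho)/(1-\kappa\rho)^3\le0$. Hence $(1/\mathcal E_0)'$ decreases. ∎

***Proof of Theorem 1(b) and (c).*** Read the labels in their natural order in even epochs. In odd epochs, exchange the first two blocks of $b\le n/2$ labels. Summing $R_h$ over pairs of visits to the same label gives

$$\lim_T\langle\|Z^\lambda\|^2\rangle-v_\lambda(n)=\frac{2b}n\sum_{m\ge1\text{ odd}}\big[R_h(mn+b)+R_h(mn-b)-2R_h(mn)\big].\tag{10}$$

For distinct poles and $k\ge0$, we have $R_h(k)=c_1r_1^k+c_2r_2^k$, where
$$c_1=\frac{\gamma^2r_1}{(r_1-r_2)(1-r_1^2)(1-r_1r_2)}$$
and $c_2$ is obtained by exchanging the poles.

For (b), take $b=1$. If the poles are not real, the sum in (10) is $\operatorname{Re}(c'r_1^n)+O(|r_1|^{3n})$ with $c'\ne0$. This is negative for infinitely many $n$.

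If the poles are real, the one of largest modulus is some $r<0$. Indeed, their product is nonnegative for SGDM. For SNAG, a negative pole requires $\gamma\lambda>1$, which makes their sum negative. The sum in (10) is then asymptotic to a nonzero multiple of $r^n$, or of $nr^n$ for a double pole. It therefore alternates in sign.

For (c), put $\omega=-\frac12+\mathrm i\sqrt{q-1/4}$ and $b=\lfloor sn\rfloor$. As $n\to\infty$, we have $n(r_1-1)\to t\omega$ and $c_1/(\gamma^2n^3)\to c_\infty/t^3$, where $c_\infty=1/(2\omega(\bar\omega-\omega))$. Thus (10), divided by $\gamma^2n^3$, tends to
$$\frac{8s}{t^3}\operatorname{Re}\Big[c_\infty\big(\cosh(st\omega)-1\big)\frac{e^{t\omega}}{1-e^{2t\omega}}\Big].$$
Choose a large $t$ for which $\operatorname{Re}[c_\infty\omega^2e^{t\omega}/(1-e^{2t\omega})]<0$, and then a small $s>0$. The limit is then negative. Since $v_\lambda(n)\le\mathcal E(n)=O(\gamma^2n^3)$ as $n\to\infty$, the claim follows. ∎

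***Proof of Lemma 4.*** By Lemma 1(4), for $\ell\ge2$,
$$\frac{J(\ell)}\ell=\frac{\lambda^4\ell v_\lambda(\ell)}{1+\lambda^2\ell v_\lambda(\ell)}\asymp g(\ell)^2 .$$
Also $\mathcal E(\ell)\asymp\eta+1/\ell$ for all $\ell\ge1$. Convexity gives $J'\le J(2n)/n\lesssim g(n)^2$. Moreover $g(Rn)\ge Rg(n)$ whenever $R\ge1$ and $\eta Rn\le1$. We can therefore fix an integer constant $R$ such that $\eta Rn\le1$ implies $J(Rn)\ge J'Rn$.

*Case $\eta Rn\le1$.* From each gap longer than $Rn$, cut off pieces of length exactly $Rn$ until the remainder has length at most $Rn$. Each such piece satisfies $J(\ell)\ge J'\ell$. Applying (7) to the remainders, we still get $\mathcal J\ge TJ(n)-O(1)$.

Let $\tilde Y_\ell=Y_\ell-1/(\lambda\ell)$. This function has mean zero over a period, so Lemma 1(3) gives $|\tilde Y_\ell|\lesssim\min(\eta,\gamma\ell)$. For $\ell\le Rn$,
$$|\chi_\ell|=\frac{|\lambda v_\lambda(\ell)-\tilde Y_\ell|}{\mathcal E(\ell)}\lesssim g(n),\qquad |\theta_\ell|\le\frac{2v_\lambda(\ell)}{\mathcal E(\ell)}\lesssim g(n)^2 .$$
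By (5), the glued functions obey the same bounds. Here $\mathcal E(n)\asymp1/n$ and $v\asymp g(n)^2/n$. All three claims follow, with $\tau_a=Cg(n)/n$.

*Case $\eta Rn>1$.* Use only the required knots. Now $\mathcal E(n)\asymp\eta\asymp v$. By (8), $Y_\ell(j)\lesssim(\eta+1/\ell)e^{-c\eta j}$ for $0\le j<\ell$. Hence $|\chi^a(k)-\lambda|\lesssim e^{-c\eta j_a(k)}$, where $j_a(k)$ is the time since the last knot of $a$.

Take $\tau_a=C\eta e^{-c\eta j_a}$. For $k<T-1$, the labels already visited have distinct values of $j_a(k)$, and the others have $j_a(k)=k$. So $\|\tau(k)\|^2\lesssim\eta+n\eta^2e^{-c\eta k}$, which is $\lesssim v$ for all but $O(1)$ values of $k$. ∎

## Appendix C: Proofs of Section 4

Let $e=x-x^\star$ and $w=Ne$. Define
$$\xi_k=\nabla f_{i_k}(x^\star+w_k)-y_{i_k}-Aw_k ,$$
so that $\|\xi_k\|\lesssim\|w_k\|$ and $\|\xi_k-B_{i_k}w_k\|\lesssim\|w_k\|^2$. Iteration (1) reads $(D_Ae)_k=-y_{i_k}-\xi_k$ for $k\ge0$. Let $z$ solve this recursion with $\xi=0$ and the same initial condition. Then

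$$\Delta:=e-z=-H_A\xi,\qquad \|z_k-z_k^\circ\|=\Big\|\sum_{j>k}h_A(j)Ae_0\Big\|\lesssim e^{-c\eta k}\|e_0\| .\tag{11}$$

Write $Z=Z^\mu$ and $U=\langle\|Z\|^2\rangle$. By (9), each of $|Z_a|$ and $|Z_a^{\lambda_i}|$ is bounded by $\mathcal K$ applied to the other. So (2) gives $V_T\asymp U$. Also $V_{\rm SO}\asymp v$ by Lemma 1(4). Using (9) again, we fix a kernel such that

$$\|H_As_a\|+\|NH_As_a\|\le\zeta_a:=\mathcal K|Z_a|.\tag{12}$$

Minkowski's inequality gives $\|\zeta\|\le\mathcal K\|Z\|$. Finally, define
$$W=H_\mu(B_{i_k})=\sum_aZ_aB_{\pi(a)},\qquad \overline W=(1+S)\|W\|,\qquad Q=H_A(B_{i_k}Nz).$$

**Lemma 5.** *Along every trajectory, $\|\Delta+Q\|\le\mathcal K\big(\overline W\cdot\mathcal KS\|w\|+S\|w\|^2\big)$.*

*Proof.* Put $\varphi=N\Delta$. Since $w=Nz+\varphi$ and $B_{i_k}=(D_\mu W)_k$, we have
$$\big\|\Delta+Q+H_A\big((D_\mu W)\varphi\big)\big\|\le\mathcal KS\|w\|^2.$$
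Let $t=\big((1+S)W\big)\big((1-S)\varphi\big)$. Expanding both sides verifies the product rule
$$(D_\mu W)\varphi=D_0(W\varphi)-\gamma^{-1}S^{-1}(1-\alpha S)t+W\,D_0\varphi+\mu(NW)\varphi .$$
By (11) and Lemma 1(2),
$$\|\varphi\|+\eta^{-1}\|(1-S)\varphi\|+S\|D_0\varphi\|\le\mathcal KS\|w\|.$$
Apply $H_A$ to the product rule. Lemma 1(2) bounds the first, third and fourth terms as required. For the second, write
$$\gamma^{-1}(1-\alpha S)t=\big(\beta^{-1}(1-S)+S\big)(t/\eta),$$
and use $\beta^{-1}\lesssim\eta^{-1}$ together with Lemma 1(2). ∎

**Lemma 6.**

**(a)** *For every data-independent order,*
$$\langle|Q|_2\rangle\lesssim\sqrt{U/n}+U^{3/4}+\frac{g(n)}n+\frac U{g(n)}+o(1).$$

**(b)** *For every epoch-based order, $\|Z(k)\|^2\lesssim\eta$ for all $k$, and $\langle\|Q\|^2\rangle\lesssim(1/n+\eta)U+o(1)$.*

*Proof.* By (11), we may replace $z$ by $z^\circ$ in $Q$.

*Step 1: decoupling.* Fix the labels and a time $k$, and put $\hat\zeta(j)=\zeta_{a_j}(j)$. We claim that

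$$|Q_k|_2\lesssim\Big[\big(\tfrac1n+\|Z(k)\|_\infty\big)(H_\mu\|\zeta\|^2)(k)\Big]^{1/2}+(H_\mu\hat\zeta)(k).\tag{13}$$

Write $\hat z_j(\pi)=(Nz^\circ)_j$ and $h_j=h_\mu(k-j)\ge\|h_A(k-j)\|$. By (12) and Lemma 2, $|\hat z_j|_2\lesssim\|\zeta(j)\|$. Composing $\pi$ with a transposition $(a\,a')$ changes $\hat z_j$ by at most $C(\zeta_a(j)+\zeta_{a'}(j))$. Define
$$X_j=\frac1n\sum_{a'=1}^nh_A(k-j)B_{\pi(a_j)}\,\hat z_j\big(\pi\circ(a_j\,a')\big).$$
Then $\|Q_k-\sum_jX_j\|\lesssim\sum_jh_j\big(\hat\zeta(j)+\|\zeta(j)\|/\sqrt n\big)$, which is within the bound (13). Also $|X_j|_2\lesssim h_j\|\zeta(j)\|$.

Consider two times with $a_j=a\ne b=a_l$. Let $a',b'$ be independent uniform labels, and put $\varsigma=(a\,a')$ and $\varsigma'=(b\,b')$. For a permutation $\varrho$, set
$$\Phi(\varrho)=h_A(k-j)B_{\pi(a')}\hat z_j(\pi\varrho),\qquad\Psi(\varrho)=h_A(k-l)B_{\pi(b')}\hat z_l(\pi\varrho).$$
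Outside an event of probability at most $3/n$, the sets $\{a,a'\}$ and $\{b,b'\}$ are disjoint. When they are, we substitute $\pi\varsigma\varsigma'$ for $\pi$. When they are not, we use Cauchy–Schwarz over $\pi$. This gives
$$\big|\mathbb E[X_j\cdot X_l]-\mathbb E[\Phi(\varsigma')\cdot\Psi(\varsigma)]\big|\lesssim h_jh_l\|\zeta(j)\|\|\zeta(l)\|/n .$$

Because $\sum_iB_i=0$, both $\Phi(\varsigma')$ and $\Phi({\rm id})$ average to zero over $a'$, while $\Psi({\rm id})$ does not depend on $a'$. The symmetric statement holds for $b'$. Therefore
$$\mathbb E[\Phi(\varsigma')\cdot\Psi(\varsigma)]=\mathbb E\big[(\Phi(\varsigma')-\Phi({\rm id}))\cdot(\Psi(\varsigma)-\Psi({\rm id}))\big].$$
The transposition bound now yields
$$|\mathbb E[X_j\cdot X_l]|\lesssim h_jh_l\Big(\zeta_b(j)^2+\zeta_a(l)^2+\frac{\|\zeta(j)\|^2+\|\zeta(l)\|^2}n\Big).$$
For pairs with $a_j=a_l$, use the bound $Ch_jh_l(\|\zeta(j)\|^2+\|\zeta(l)\|^2)$ instead. Each label $b$ has total weight
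$$\sum_{l:\,a_l=b}h_l\le\frac1{\mu n}+\|Z(k)\|_\infty .$$
Summing over $j$ and $l$ proves (13).

*Step 2: arbitrary orders.* By Cauchy–Schwarz, the first term of (13) has average $\lesssim\sqrt{U/n}+U^{3/4}$. It remains to bound $\langle\hat\zeta\rangle=\sum_a\langle1_a\,\mathcal K|Z_a|\rangle$.

Let $m=\min(n,\lceil1/\eta\rceil)$ and $g=g(m)\asymp g(n)$. Let $M$ be convolution with the two-sided kernel $m/(m^2+j^2)$. This kernel has mass $\asymp1$ and is bounded by a constant times the kernel of $M^2$. Its first and second differences have $\ell^1$ norms $\lesssim1/m$ and $\lesssim1/m^2$. Since
$$D_\mu=\gamma^{-1}S^{-1}(1-S)^2+\eta^{-1}(1-S)+\mu N,$$
the kernel of $MD_\mu$ has $\ell^1$ norm $\lesssim1/g$. From $s_a=D_\mu Z_a$ we get

$$\langle(M1_a)^2\rangle\lesssim n^{-2}+g^{-2}\langle Z_a^2\rangle+o(1).\tag{14}$$

Boundary terms are $o(1)$ here and below, because the sequences are uniformly bounded and the kernels are summable.

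Next, let $H'$ be $H_\mu$ with its poles replaced by $\rho_i=\min(r_i,1-1/m)$. Put $F_i=(r_i-\rho_i)S/(1-\rho_iS)$. Then $H'=(1-F_1)(1-F_2)H_\mu$, that is,
$$Z_a=H's_a+(F_1+F_2-F_1F_2)Z_a .$$
The argument for (8) bounds the kernel of $H'$ by $C\min(\eta,\gamma m)(1-1/m)^{(j-1)/2}$, hence by that of $CgM$. Since $0\le r_i-\rho_i\le1/m$, the kernels of $F_1$, $F_2$ and $F_1F_2$ are bounded by that of $CM$. Hence
$$|Z_a|\lesssim M^2\big(|Z_a|+g1_a+g/n\big).$$
Move one factor $M$ onto $1_a$, then apply Cauchy–Schwarz and (14):
$$\langle1_a\mathcal K|Z_a|\rangle\lesssim\big\langle M1_a\cdot\mathcal K\big(M|Z_a|+gM1_a+g/n\big)\big\rangle+o(1)\lesssim\frac g{n^2}+\frac{\langle Z_a^2\rangle}g+o(1).$$
Summing over $a$ proves (a).

*Step 3: epoch-based orders.* The partial sums of $s_a$ are bounded by 1. Lemma 1(3) gives $\|Z\|_\infty\lesssim\eta$, and so $\|Z\|^2\le\|Z\|_\infty\|Z\|_1\lesssim\eta$. The first term of (13) thus has mean square $\lesssim(1/n+\eta)U$.

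By the same lemma, for $k,k'$ in one epoch and any lag $l$,
$$|Z_{a_k}(k-l)|\le|Z_{a_k}(k'-l)|+C\min(\eta,\gamma n).$$
Square this and average over $k$ and $k'$, noting that $a_k$ runs through all the labels. Jensen's inequality in $l$ then gives
$$\langle\hat\zeta^2\rangle\lesssim U/n+\min(\eta,\gamma n)^2+o(1).$$
Finally, $\min(\eta,\gamma n)^2\lesssim(1/n+\eta)v$ by Lemma 1(4), and $v\le U+o(1)$ by Theorem 1(a). ∎

***Proof of Theorem 2(i).*** We may assume that $\eta$ is smaller than any given constant, as the claim is otherwise trivial. With the knots of Lemma 4, define
$$P_k=-\sum_{i=1}^du_iu_i^\top\sum_ap_a^{\lambda_i}(k)\,y_{\pi(a)} .$$
The covariance computation behind (2) gives
$$\mathbb E_\pi\big[2P\cdot z^\circ-\|P\|^2\big]\ge\frac n{n-1}\sum_{i=1}^d\sigma_i^2\big(2p^{\lambda_i}\cdot Z^{\lambda_i}-\|p^{\lambda_i}\|^2\big).$$
Combining $\|e\|^2\ge2P\cdot e-\|P\|^2$ with Lemma 4(1) and (11), we get

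$$\mathrm{MSE}_T\ge V_{\rm SO}-2|\langle P\cdot\Delta\rangle|-o(1).\tag{15}$$

We need only consider large $T$ for which $\mathrm{MSE}_T\le V_{\rm SO}\asymp v$. For these, the mean squares of $w$, $\xi$ and $\Delta$ are $\lesssim v$. The same follows for $z=e-\Delta$, for $z^\circ$ and for $Q$. Hence $U\lesssim v$, and $\langle\overline W^2\rangle\lesssim v$ by Lemma 2. Lemma 5 and Cauchy–Schwarz now give the first of the bounds

$$\langle\|\Delta+Q\|\rangle\lesssim v,\qquad\langle\|\Delta+Q\|^2\rangle\lesssim v,\tag{16}$$

and the triangle inequality gives the second.

*Case $n\ge\eta^{-1/2}$.* Subtracting $b_\lambda$ from $p_a^\lambda$ does not change $P$, because $\sum_iy_i=0$. So Lemmas 2 and 4(2) give $|P_k|_4\lesssim\sqrt v$ outside $O(1)$ exceptional times. Since $P$ is bounded and $\langle\|\Delta\|^2\rangle\lesssim v$, those times contribute $O(T^{-1/2})$ to $\langle P\cdot\Delta\rangle$. We may thus set $P=0$ there. By Hölder's inequality and (16),
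$$\langle\|P\|\|\Delta+Q\|\rangle\le\langle\|P\|^4\rangle^{1/4}\langle\|\Delta+Q\|\rangle^{1/2}\langle\|\Delta+Q\|^2\rangle^{1/4}\lesssim v^{5/4}.$$
If $\eta n\le1$, then $g(n)\asymp\sqrt{nv}$. Otherwise $g(n)\asymp1$ and $1/n\lesssim v$. In both cases Lemma 6(a) gives
$$\langle\|P\|\|Q\|\rangle\lesssim\sqrt v\,\langle|Q|_2\rangle\lesssim v\,(n^{-1/2}+v^{1/4})+o(1).$$
As $v\lesssim\eta$, we conclude that $|\langle P\cdot\Delta\rangle|\lesssim\eta^{1/4}v+o(1)$.

*Case $n<\eta^{-1/2}$.* Now Lemma 4(3) applies. We have $P=D_A^*\Theta$, where
$$\Theta=\sum_{i=1}^du_iu_i^\top\sum_a\big(\mathcal E(n)\theta^a\big)\big|_{\lambda=\lambda_i}\,y_{\pi(a)} .$$
Lemma 2 gives $|\Theta_k|_2\lesssim g(n)^2/\sqrt n\asymp g(n)\sqrt v$. Since $\Theta$ is supported in $[1,T-2]$ and $D_A\Delta=-\xi$,
$$|\langle P\cdot\Delta\rangle|=|\langle\Theta\cdot\xi\rangle|\lesssim g(n)v\le\eta^{1/2}v.$$

In either case, (15) completes the proof. ∎

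**Lemma 7.** *Consider an epoch-based order, and an event $\mathcal G$ on which $\|w\|\le\mathcal K\|z\|$ at all times. Then*
$$\langle\|\Delta\|^2\mathbf 1_{\mathcal G}\rangle\lesssim(1/n+\eta)V_T+o(1).$$

*Proof.* Lemmas 2 and 6(b) give $|\overline W|_4\lesssim\sqrt\eta$ and $|z^\circ|_4\le\mathcal K\|Z\|\lesssim\sqrt\eta$. By Lemma 5, (11) and Hölder's inequality, $|(\Delta+Q)\mathbf 1_{\mathcal G}|_2$ is at most $\sqrt\eta\,\mathcal K\|Z\|$ plus a deterministic sequence tending to zero. Square, average, and add the bound of Lemma 6(b). ∎

***Proof of Theorem 2(ii).*** Let $\delta$ be a small constant, assume $\|e_0\|\le\delta$, and define
$$\mathcal G=\Big\{\sup_k\big(\|z_k^\circ\|+\|W_k\|\big)\le\delta\Big\}.$$
The noise has period $n$. By (8), there is therefore $k_0\lesssim1/\eta$ such that $\|z^\circ\|+\|W\|$ changes by at most $\delta/2$ between times $k\ge k_0$ and $k+mn$, for any $m\ge0$. Lemmas 2 and 6(b), with a union bound over $k<k_0+n$, give
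$$\Pr(\mathcal G^c)\lesssim(n+1/\eta)e^{-c/\eta}\lesssim ne^{-c/(2\eta)} .$$

On $\mathcal G$ we have $\sup_k\|z_k\|\lesssim\delta$. Since $\|Q\|\le\mathcal K\|z\|$, Lemma 5 yields
$$\|w\|\le\mathcal K\|z\|+\delta\,\mathcal KS\|w\|+\mathcal KS\|w\|^2 .$$
The right side involves only earlier values of $w$. For small $\delta$, induction gives $\sup_k\|w_k\|\lesssim\delta$. The last two terms are then bounded by a convolution of $\|w\|$ with a kernel of mass at most $1/2$. Summing the Neumann series gives $\|w\|\le\mathcal K\|z\|$.

Lemma 7 now applies. The claim follows from $e=z+\Delta$, Cauchy–Schwarz and $V_T\to V_{\rm SO}$. ∎

***Proof of Theorem 3.*** Write $\nabla f_{i_k}(x^\star+w_k)=y_{i_k}+\Lambda_kw_k$, where $\Lambda_k$ is symmetric and $\mu_0I\preceq\Lambda_k\preceq LI$. With $\varphi=N\Delta$,
$$D_L\Delta=(LI-\Lambda)\varphi-(\Lambda-A)Nz .$$
By Lemma 1(1), $NH_L$ is strictly causal, with a nonnegative kernel of mass $1/L$. Therefore
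$$\|\varphi\|\le(L-\mu_0)NH_L\|\varphi\|+\mathcal K\|z\| .$$
The Neumann series converges, so $\|w\|\le\mathcal K\|z\|$ on the whole probability space. Lemma 7 and Cauchy–Schwarz give the first assertion. Applying it to SO and combining with Theorem 2(i) gives the second. ∎

## Appendix D: Proofs of Section 5

***Proof of Proposition 1.*** The estimate for $V_{\rm SO}$ is Lemma 1(4).

For RR, we have $\psi_n(x)\asymp\min(1,n^2x^2)$. When $|x|\le\pi/n$, this follows from
$$\psi_n(x)=\frac2{n(n-1)}\sum_{k=1}^{n-1}(n-k)(1-\cos kx).$$
When $\pi/n\le|x|\le\pi$, it follows from $n|\sin(x/2)|\ge\sqrt2$. Hence
$$V_{\rm RR}\asymp\int_0^\pi\frac{\gamma^2\min(1,n^2x^2)}{(\eta^2+x^2)(\beta^2+x^2)}\,dx .$$
The integrand is at most each of
$$\frac{\eta^2}{\eta^2+x^2},\qquad \eta^2\min(x^{-2},n^2),\qquad \frac{\gamma^2n^2}{\beta^2+x^2},$$
which gives the upper bound. For the lower bound, integrate over $[t,2t]$. Take $t=\eta$ if $\eta n\ge1$, $t=1/n$ if $\eta<1/n\le\beta$, and $t=\beta$ otherwise.

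Finally, suppose $\eta n\to0$ and $\beta n\to\infty$. Then $n(1-r_1)\to0$ and $1-r_2\sim\beta$. So $|H_\lambda(e^{\mathrm it/n})|^2\sim\eta^2n^2/t^2$ for fixed $t\ne0$, and Lemma 1(4) supplies a dominating function. The two constants are therefore
$$2\sum_{j\ge1}\frac1{(2\pi j)^2}=\frac1{12},\qquad\frac1{2\pi}\int_{\mathbb R}\Big(1-\frac{\sin^2(t/2)}{(t/2)^2}\Big)\frac{dt}{t^2}=\frac16 .\qquad∎$$
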